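\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\title{VC-Dimension vs Degree on the Symmetric Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

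\begin{document}
\maketitle

\begin{abstract}
Chang and Fang showed that, over any field, a non-zero function on $\{0,1\}^n$ of degree at most $n-k$ has a support of VC-dimension at least $k$. We study how much of this uncertainty principle survives on the symmetric group $S_n$, where a set of positions is shattered if it appears in every relative order.

For fixed $\varepsilon>0$ and $n^\varepsilon\le k\le n$, we prove over every field that a non-zero function on $S_n$ of degree at most $n-k$ has a support of VC-dimension at least
\[
c_\varepsilon\, n^{c/\log(2n/k)}\log n .
\]
In each fixed positive characteristic this is sharp apart from the values of the two constants. In particular, there are non-zero Boolean functions on $S_n$ of $\F_2$-degree at most $n-n^{0.99}$ and VC-dimension $O(\log n)$.

In characteristic zero our examples lose a factor $\log\log n$ in the exponent and a further factor $\log n$. Some loss is necessary. When $k=\lceil\eta n\rceil$ for a fixed $0<\eta<1$, the VC-dimension is at least $n^{1/3-o(1)}$ in characteristic zero, while in positive characteristic it can be $n^{O(1/\log(2/\eta))}$.
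\end{abstract}

\section{Introduction}

Functions on the symmetric group have a notion of degree parallel to the one on the Boolean cube. We regard $\pi\in S_n$ as a bijection from $n$ \emph{positions} to $n$ \emph{values}. For a field $\F$, the \emph{degree} $\deg_\F(f)$ of $f:S_n\to\F$ is the least degree of a polynomial over $\F$ that computes $f$ from the indicators of the events $\pi(i)=v$. Thus $\deg_\F(f)\le n-k$ if and only if $f$ is a linear combination of indicators of \emph{cosets with $k$ free positions}, that is, of sets defined by prescribing $\pi$ on $n-k$ positions. Over $\R$, this says that the Fourier transform of $f$ is supported on partitions whose first row has length at least $k$ \cite{EFP}. Many relations between complexity measures carry over from the cube to $S_n$ with at most a polynomial loss, among them the sensitivity theorem \cite{DFLLV}.

The VC-dimension of a family $\A\subseteq S_n$ was introduced by Raz \cite{Raz}. A set $T$ of positions is \emph{shattered} by $\A$ if $(\pi(i))_{i\in T}$ takes all $|T|!$ relative orders as $\pi$ ranges over $\A$, and $\VC(\A)$ is the largest size of a shattered set. We write $\VC(f):=\VC(\supp(f))$.

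Chang and Fang \cite{CF} proved that $\VC(f)+\deg_\F(f)\ge n$ for every field $\F$ and every non-zero $f:\{0,1\}^n\to\F$, and they extended this uncertainty principle to all finite product spaces. We ask whether it goes further, to the symmetric group. For integers $1\le k\le n$, put
\[
D_\F(n,k):=\min\{\VC(f):\ f:S_n\to\F,\ f\ne0,\ \deg_\F(f)\le n-k\}.
\]

\begin{problem}\label{prob:main}
How large is $D_\F(n,k)$, and does it depend on $\F$?
\end{problem}

On the cube the corresponding minimum is exactly $k$ over every field, and subcubes attain it. On $S_n$ the indicator of the subgroup $S_k$ gives $D_\F(n,k)\le k$, but this is far from the truth. Our main result is the following lower bound, together with a matching construction. Throughout, $\log$ has base $2$.

\begin{theorem}[Uncertainty principle on $S_n$]\label{thm:lower}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every field $\F$, every $n\ge2$ and every $n^\varepsilon\le k\le n$,
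\[
D_\F(n,k)\ge c_\varepsilon\, n^{1/(320\log(2n/k))}\log n .
\]
\end{theorem}

\begin{theorem}[Sharpness in positive characteristic]\label{thm:upper}
If $\F$ has characteristic $p>0$, then for all $n\ge2$ and $1\le k\le n$,
\[
D_\F(n,k)\le 100p^2\, n^{28/\log(2n/k)}\log n .
\]
\end{theorem}

The constants have not been optimized. Every $\F_2$-valued function is Boolean, so the two theorems have the following consequence.

\begin{corollary}\label{cor:boolean}
Fix $0<a<1$. The least VC-dimension of a non-zero function $f:S_n\to\{0,1\}$ with $\deg_{\F_2}(f)\le n-n^a$ is $\Theta_a(\log n)$.
\end{corollary}

On the cube the answer is $\lceil n^a\rceil$, so the loss in passing to $S_n$ is exponential.

\begin{remark}
We are not aware of an earlier comparison of these two parameters, but known counting results give some information in each direction. Cibulka and Kyn\v cl \cite{CK} constructed families of VC-dimension $3$ and size at least $(\alpha(n)/2-O(1))^n$, where $\alpha$ is the inverse Ackermann function. The real functions of degree at most $n-k$ form a space of codimension at most $(k-1)^{2n}$, by Schur--Weyl duality. Hence $D_\R(n,k)\le3$ for $k\le c\sqrt{\alpha(n)}$, which already rules out the exact inequality, though by a very small margin.

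In the other direction, if $f\ne0$ has degree at most $n-k$, then $\sum_\pi\sgn(\pi)f(\pi)\prod_iX_{i,\pi(i)}$ lies in the ideal of $k\times k$ minors. So $|\supp(f)|\ge k!$ by a result of Draisma, Kahle and Wiersig \cite[Corollary 3.3]{DKW}. Since there are $4^{n-o(n)}$ permutations avoiding the pattern $123$, this bound on the size cannot force even $\VC(f)\ge3$ when $k\le n/\log n$.
\end{remark}

\medskip
\noindent\textbf{Characteristic zero.}
The Chang--Fang inequality does not depend on the field. The trade-off on $S_n$ does.

\begin{theorem}\label{thm:zero}
Let $\F$ have characteristic zero.
\begin{enumerate}[(i)]
\item There is an absolute constant $C$ such that, for all $n\ge4$ and $1\le k\le n$,
\[
D_\F(n,k)\le C\,n^{C\log\log n/\log(2n/k)}(\log n)^2 .
\]
\item If $n\to\infty$ and $n/k=o(\log n/\log\log n)$, then $D_\F(n,k)\ge n^{1/3-o(1)}$.
\end{enumerate}
\end{theorem}

By (i), real degree at most $n-n^a$ allows polylogarithmic VC-dimension for every fixed $a<1$. We do not claim that these real-valued examples can be made Boolean. By (ii), Theorem~\ref{thm:upper} has no analogue in characteristic zero. For instance, when $k=\lceil n/\sqrt{\log n}\rceil$,
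\[
D_{\F_2}(n,k)=n^{o(1)},\qquad D_\R(n,k)\ge n^{1/3-o(1)} .
\]

\medskip
\noindent\textbf{Small degree and organization.}
A linear inequality does hold below degree $n/2$: over every field, a non-zero $f$ satisfies $\VC(f)+2\deg_\F(f)\ge n$. In positive characteristic, linear shattering can already fail at degree $2n/3$. For infinitely many $n$, projective planes give examples of at most this degree with $\VC(f)\le4n^{4/5}$.

Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:zero} proves Theorem~\ref{thm:zero}. Section~\ref{sec:small} contains the two statements on small degree and some open problems.

\section{Proof of the lower bound}\label{sec:lower}

\subsection{From degree to height}

For a set $U$ of positions, let $S_U$ be the group of permutations fixing every position outside $U$, and define
\[
\Alt_Uf(\pi):=\sum_{\sigma\in S_U}\sgn(\sigma)f(\pi\sigma).
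\]
The \emph{height} $\hgt(f)\ge1$ of a non-zero function $f$ is the largest $|U|$ for which $\Alt_Uf\ne0$. In every characteristic, $\Alt_U$ annihilates the indicator of a coset with two free positions in $U$, since exchanging these positions pairs off the terms.

We first show that low degree produces a function of small height. We then show that small VC-dimension forces large height.

\begin{lemma}\label{lem:peel}
Let $f:S_n\to\F$ be non-zero with $\deg_\F(f)\le n-k$. There are non-zero functions $f_j:S_{n_j}\to\F$ for $1\le j\le k$, with $n_j\le n$ and $\VC(f_j)\le\VC(f)$, such that
\begin{enumerate}[(a)]
\item $\sum_{j=1}^k\hgt(f_j)/n_j\le1+\ln n$;
\item for some $j$ we have $n_j\ge k/2$ and $\hgt(f_j)\le2n/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_1=f$, and suppose $k\ge2$. Choose $U$ and $\pi_0$ with $|U|=\hgt(f)$ and $\Alt_Uf(\pi_0)\ne0$. Let $f_2$ be the restriction of $\Alt_Uf$ to the permutations that agree with $\pi_0$ on $U$. Relabelling the remaining positions and values in increasing order makes it a non-zero function on $S_{n_2}$, where $n_2=n-|U|$. Every permutation in its support agrees outside $U$ with a member of $\supp(f)$, so $\VC(f_2)\le\VC(f)$.

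Write $f$ as a combination of indicators of cosets with $k$ free positions. A term that survives $\Alt_U$ has at least $k-1$ free positions outside $U$, and its contribution to $f_2$ is determined by the values on the other positions. Hence $n_2\ge k-1$ and $\deg_\F(f_2)\le n_2-(k-1)$.

Repeating this step gives $f_1,\dots,f_k$ with $n_{j+1}=n_j-\hgt(f_j)$ and $n_j\ge k-j+1$. The ranges $n_j-\hgt(f_j)<m\le n_j$ are disjoint subsets of $[n]$, and summing $1/m$ over them gives (a). The heights sum to at most $n$, so one of the first $\lceil k/2\rceil$ functions satisfies (b).
\end{proof}

\subsection{Restrictions}

A \emph{restriction} of a family of permutations is a non-empty subfamily obtained by prescribing the values of some positions, which we call \emph{fixed}. A position $i$ \emph{reaches} a set $J$ of values in a family $\B$ if $\pi(i)\in J$ for some $\pi\in\B$. Passing to a restriction never creates new reached values.

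Given a restriction $\B$ and $\pi\in\B$, let $\Gamma(\B,\pi)$ be the digraph on the unfixed positions in which $i\to j$ whenever $i\ne j$ and $i$ reaches the value $\pi(j)$.

\begin{lemma}\label{lem:acyclic}
Let $\B$ be a restriction of $\supp(f)$ and let $\pi\in\B$. If $U$ induces an acyclic subgraph of $\Gamma(\B,\pi)$, then $\hgt(f)\ge|U|$.
\end{lemma}

\begin{proof}
If $\sigma\in S_U$ and $f(\pi\sigma)\ne0$, then $\pi\sigma\in\B$. Every non-trivial cycle of $\sigma$ is then a directed cycle in $U$, so $\sigma$ is the identity. Thus $\Alt_Uf(\pi)=f(\pi)\ne0$.
\end{proof}

The next lemma is where the VC-dimension enters. Passing to subfamilies in which fewer values are reached is the strategy of Raz \cite{Raz} and of Cibulka and Kyn\v cl \cite{CK}. We measure progress by counting shattered sets, an idea of Pajor \cite{Pajor}, in the way that Alon, Hanneke, Holzman and Moran \cite{AHHM} do for partial concept classes.

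\begin{lemma}\label{lem:clear}
Let $N,s\ge2$, let $\B\subseteq S_N$ be non-empty with $\VC(\B)<s$, and let $J_1,\dots,J_s$ be disjoint intervals of values. By fixing at most $s^2\ln N$ positions one obtains a restriction of $\B$ in which no position reaches all of $J_1,\dots,J_s$.
\end{lemma}

\begin{proof}
Call a set $T$ of positions \emph{flexible} for $\B$ if for every map $\varphi:T\to[s]$ some $\pi\in\B$ has $\pi(i)\in J_{\varphi(i)}$ for all $i\in T$. Subsets of flexible sets are flexible, and a flexible set of size $s$ would be shattered. Hence the number $\Phi(\B)$ of flexible sets satisfies $1\le\Phi(\B)\le N^s$.

Suppose that $i$ reaches every interval. Choose $v_a\in J_a$ such that $\B_a:=\{\pi\in\B:\pi(i)=v_a\}$ is non-empty. A set $T$ that is flexible for some $\B_a$ avoids $i$ and is flexible for $\B$. If $T$ is flexible for all $s$ of these families, then $T\cup\{i\}$ is also flexible for $\B$. Since $s\le2(s-1)$, it follows that
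\[
\sum_{a=1}^s\Phi(\B_a)\le(s-1)\Phi(\B).
\]
So we can fix $i$ in a way that multiplies $\Phi$ by at most $1-1/s$. This can be done at most $s\ln(N^s)$ times.
\end{proof}

\subsection{The logarithmic bound}

\begin{proposition}\label{prop:log}
Let $n\ge2$, and let $f:S_n\to\F$ be non-zero with $\deg_\F(f)\le n-k$ and $\VC(f)<s$. Then
\[
k\le2^{s+2}s^2(1+\ln n)^2\sum_{j<s}\binom{\lceil\log n\rceil}{j}.
\]
\end{proposition}

\begin{proof}
Let $b$ be the sum of binomial coefficients, and put $Q=2bs^2\ln n>1$. By Lemma~\ref{lem:peel}(a), it suffices to show that
\[
\hgt(g)\ge\frac{N}{2^{s+1}Q}
\]
for every non-zero $g:S_N\to\F$ with $N\le n$ and $\VC(g)<s$. We may assume $N\ge Q$. Choose $m=2^L$ with $N/(2Q)<m\le N/Q$, and split the values into $m$ intervals of size at most $3Q$. View these, in order, as the leaves of a complete binary tree of depth $L$. Each node represents the union of the leaves below it.

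A leaf and a choice of $s-1$ of its proper ancestors determine $s$ disjoint intervals: the leaf itself and, for each chosen ancestor, the child that does not contain the leaf. There are at most $mb$ such systems. Starting from $\supp(g)$, apply Lemma~\ref{lem:clear} to each in turn. This gives a restriction $\B$ with at most $mbs^2\ln n\le N/2$ fixed positions.

For a position $i$, consider the subtree spanned by the root and the leaves that $i$ reaches in $\B$. Each path from the root has at most $s-2$ branching nodes, so the subtree has at most $2^{s-2}$ leaves. Thus $i$ reaches at most $\Delta:=3Q\,2^{s-2}$ values.

Take any $\pi\in\B$. In $\Gamma(\B,\pi)$, repeatedly select a vertex and delete it together with its out-neighbours. Each step deletes at most $\Delta$ vertices, and no arc goes from a selected vertex to a later one. By Lemma~\ref{lem:acyclic}, $\hgt(g)\ge N/(2\Delta)\ge N/(2^{s+1}Q)$.
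\end{proof}

\subsection{The general bound}

For larger VC-dimension we build an acyclic set recursively. At each scale we either double its size, as in the usual passage from homogeneous pairs to the Erd\H os--Hajnal property \cite{APPRS}, or we find new intervals that are reached by many positions. Small VC-dimension limits how often the second case occurs.

\begin{proposition}\label{prop:height}
Let $N$ exceed a suitable absolute constant, and let $g:S_N\to\F$ be non-zero with $\VC(g)<s\le N^{1/8}$. Then for every integer $K\ge2$,
\[
\log\hgt(g)\ge\frac{\log N}{16\log(2K)}-\frac{s}{K-1}-2 .
\]
\end{proposition}

\begin{proof}
Put $w=\lceil N^{3/4}\rceil$, and split the values into at most $2N^{1/4}$ intervals of size at most $w$, called \emph{cells}. A \emph{block} is a union of consecutive cells.

Start from $\supp(g)$. As long as there are $s$ disjoint blocks and $w$ positions that each reach all of them, apply Lemma~\ref{lem:clear} to these blocks. Consider the number of pairs consisting of a position and a cell that it reaches. This number is at most $2N^{5/4}$, and it drops by at least $w$ in each round. So there are at most $2\sqrt N$ rounds, and they fix at most $2\sqrt Ns^2\ln N\le N/2$ positions. In the resulting restriction $\B$,
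\begin{equation}\label{eq:noformation}
\text{for any $s$ disjoint blocks, fewer than $w$ positions reach all of them.}
\end{equation}

Choose $\pi\in\B$ and put $r=\lceil s/(K-1)\rceil$. We prove the following by induction on $\ell\ge0$.

\smallskip
\noindent\emph{Claim. Let $P$ be a set of at least $w(2K)^{2\ell}$ unfixed positions, with $\pi(P)$ contained in a block $J$. Suppose that there are $j(K-1)$ disjoint blocks outside $J$, each reached by every position of $P$. Then $P$ contains an acyclic set of $\Gamma(\B,\pi)$ of size at least $2^{\ell+j-r}$.}

\smallskip
By \eqref{eq:noformation} we have $j<r$, so one position suffices when $\ell=0$. Let $\ell\ge1$. A cell contains at most $w\le|P|/(2K)$ elements of $\pi(P)$. Going from left to right, we can therefore cut off $K-1$ blocks that each contain between $|P|/(2K)$ and $|P|/K$ of these elements. This splits $J$ into blocks $J_1,\dots,J_K$ such that every $P_a:=P\cap\pi^{-1}(J_a)$ has size at least $|P|/(2K)$.

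Suppose that at least half of the positions in $P_1$ reach all of $J_2,\dots,J_K$. Apply the induction hypothesis to these positions, with $J_1$, $j+1$ and $\ell-1$ in place of $J$, $j$ and $\ell$. This gives an acyclic set of the required size.

Otherwise there are $a\ge2$ and $P'\subseteq P_1$ with $|P'|\ge|P|/(2K)^2$ such that no position of $P'$ reaches $J_a$. Apply the induction hypothesis to $P'$ and to $P_a$, keeping $J$ and $j$. We get two disjoint acyclic sets of size at least $2^{\ell-1+j-r}$. There is no arc from the first to the second, so their union is acyclic. This proves the claim.

\smallskip
Finally take $\ell=\lfloor\log N/(16\log(2K))\rfloor$, so that $w(2K)^{2\ell}\le wN^{1/8}\le N/2$. Apply the claim to all unfixed positions, with $J=[N]$ and $j=0$. Lemma~\ref{lem:acyclic} gives $\log\hgt(g)\ge\ell-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f\ne0$ have degree at most $n-k$. Since $\VC(f)\ge1$, we may assume that $n$ is large in terms of $\varepsilon$. Put
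\[
s=\VC(f)+1,\qquad h=2n/k\ge2,\qquad\Lambda=n^{1/(160\log h)}.
\]
We must show that $s=\Omega_\varepsilon(\sqrt\Lambda\log n)$.

If $s\le\delta\log n$ for a fixed $0<\delta\le1/2$, then Proposition~\ref{prop:log} gives $k\le n^{\delta\log(2e/\delta)+o(1)}$. For small $\delta=\delta(\varepsilon)$ this contradicts $k\ge n^\varepsilon$. Hence $s>\delta\log n$, which settles the case $\Lambda<4$.

Now let $\Lambda\ge4$, so that $h\le n^{1/320}$. As $\Lambda\le n^{1/160}$, we may assume $s\le n^{1/16}$. Lemma~\ref{lem:peel}(b) gives a non-zero $g$ on $S_N$ with $N\ge n/h\ge\sqrt n$, $\hgt(g)\le h$ and $\VC(g)<s\le N^{1/8}$. Apply Proposition~\ref{prop:height} with $K=\lfloor\Lambda/2\rfloor$. We obtain
\[
\frac{s}{K-1}\ge5\log h-\log h-2\ge2\log h .
\]
Since $K-1\ge\Lambda/6$ and $\log\Lambda\le2\sqrt\Lambda$,
\[
s\ge\frac{\Lambda\log h}{3}=\frac{\Lambda\log n}{480\log\Lambda}\ge\frac{\sqrt\Lambda\log n}{960}.\qedhere
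\]
\end{proof}

\section{Low-degree functions of small VC-dimension}\label{sec:upper}

\subsection{Functions from matrices}

All our examples come from matrices of low rank. For an $n\times n$ matrix $M$, put
\[
\A(M):=\{\pi\in S_n:M_{i,\pi(i)}\ne0\text{ for all }i\}.
\]
The rank of $M$ controls the degree, and its zero entries control the VC-dimension.

\begin{lemma}\label{lem:rank}
Let $M$ be an $n\times n$ matrix over an extension $\K$ of $\F$, with rank at most $h$ and no zero on the diagonal. Then there is a non-zero $f:S_n\to\F$ with $\supp(f)\subseteq\A(M)$ and $\deg_\F(f)\le n-n/h$.
\end{lemma}

\begin{proof}
Write $M_{iv}=\sum_{a=1}^h\alpha_a(i)\beta_a(v)$, and define
\[
f_0(\pi):=\prod_{i=1}^nM_{i,\pi(i)}=\sum_{u:[n]\to[h]}\ \prod_{i=1}^n\alpha_{u(i)}(i)\beta_{u(i)}(\pi(i)).
\]
The term indexed by $u$ is unchanged when we permute the values on a largest fibre of $u$. It is therefore determined by the values on at most $n-n/h$ positions, and so $\deg_\K(f_0)\le n-n/h$. Compose $f_0$ with an $\F$-linear map $\K\to\F$ that does not vanish at $f_0(\mathrm{id})$. This acts on the coefficients of the coset indicators, and it enlarges neither the degree nor the support.
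\end{proof}

\begin{lemma}\label{lem:block}
Let $I_1<\dots<I_m$ be a partition of $[n]$ into intervals, and let $T_1,\dots,T_m$ be disjoint sets of positions. Suppose that each $T_j$ either has size $|I_j|+1$, or consists of one position $i$ with $M_{iv}=0$ for all $v\in I_j$. Then $\A(M)$ does not shatter $T_1\cup\dots\cup T_m$.
\end{lemma}

\begin{proof}
Suppose that $\pi\in\A(M)$ has $\pi(T_1)<\dots<\pi(T_m)$. By induction on $j$, we have $\max\pi(T_j)>\max I_j$. Indeed, $\pi(T_j)$ lies above all earlier intervals, and it is not contained in $I_j$. For $j=m$ this is impossible.
\end{proof}

\subsection{A random tree construction}

We arrange the values in a tree and exclude each position from a random-looking set of subtrees. Fox \cite{Fox} used independent random exclusions on dyadic intervals to construct dense pattern-avoiding matrices. To keep the rank small, we instead read the exclusions from the zeros of one fixed matrix $W$. The estimate for the probability below is a Kleitman--Winston type argument \cite{KW}.

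\begin{proposition}\label{prop:tree}
Let $n,b\ge2$ be integers, $L=\lceil\log n/\log b\rceil$ and $0<\delta<1$. Let $X,Y$ be finite sets, and let $W:X\times Y\to\K$ be a matrix of rank at most $R$ with the following properties.
\begin{enumerate}[(a)]
\item For all $y_1,\dots,y_L\in Y$, the set of $x$ with $\prod_jW(x,y_j)\ne0$ has density at least $n^{-2}$ in $X$.
\item If $X'\subseteq X$ and $Y'\subseteq Y$ have density at least $n^{-14}$, then $W$ vanishes on at least a $\delta$-fraction of $X'\times Y'$.
\end{enumerate}
Then there is an $n\times n$ matrix $M$ over $\K$, with no zero on the diagonal, such that
\[
\operatorname{rank}M\le\binom{R+L-1}{L},\qquad\VC(\A(M))<(b+2)\lceil30\delta^{-1}\ln n\rceil .
\]
\end{proposition}

\begin{proof}
Put $\gamma=n^{-14}$ and $s=\lceil30\delta^{-1}\ln n\rceil$. Arrange the values, in order, as the leaves of a rooted tree in which all leaves have depth $L$ and every node has at most $b$ children. There are at most $nL\le n^2$ non-root nodes. Let $Z(v)$ be the set of the $L$ non-root nodes on the path to the leaf $v$.

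Choose $y_z\in Y$ uniformly and independently for every non-root node $z$. Then, independently for each position $i$, choose $x_i$ uniformly among the $x\in X$ with $W(x,y_z)\ne0$ for all $z\in Z(i)$. Define
\[
M_{iv}:=\prod_{z\in Z(v)}W(x_i,y_z).
\]
The diagonal entries are non-zero. Write $W(x,y)=\phi(x)\cdot\psi(y)$ with vectors in $\K^R$. Each column of $M$ is a homogeneous polynomial of degree $L$ evaluated at $\phi(x_1),\dots,\phi(x_n)$. This gives the bound on the rank.

Say that $i$ is \emph{excluded} from $z$ if $W(x_i,y_z)=0$. In that case $M_{iv}=0$ for every leaf $v$ in the subtree of $z$. We claim that, with positive probability,
\begin{equation}\label{eq:free}
\text{among any $s$ positions and any $s$ non-root nodes there is an exclusion.}
\end{equation}

Fix $s$ positions and $s$ nodes, and suppose first that their labels $x^1,\dots,x^s$ and $y^1,\dots,y^s$ are independent and uniform. Put
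\[
Y_j=\{y\in Y:W(x^a,y)\ne0\text{ for all }a\le j\}.
\]
Call step $j$ \emph{bad} if $Y_{j-1}$ has density at least $\gamma$ and $|Y_j|>(1-\delta)|Y_{j-1}|$. By (b), each step is bad with conditional probability at most $\gamma$. As $(1-\delta)^{s/2}<\gamma$, the set $Y_s$ can have density at least $\gamma$ only if more than $s/2$ steps are bad. Hence the probability that all of $y^1,\dots,y^s$ lie in $Y_s$ is at most
\[
2^s\gamma^{s/2}+\gamma^s\le(3n^{-7})^s .
\]
By (a), the actual distribution of the $x_i$ increases this probability by a factor of at most $n^{2s}$. There are at most $n^{3s}$ choices of positions and nodes, so \eqref{eq:free} fails with probability at most $(3n^{-2})^s<1$.

Fix labels satisfying \eqref{eq:free}, and let $T$ be a set of $(b+2)s$ positions. We examine nodes one at a time, starting with the children of the root. If some unused position of $T$ is excluded from the current node, assign it to that node and do not descend. Otherwise call the node \emph{open}, and add its children, if any, to the nodes to be examined.

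Suppose that an $s$-th open node is found. At that moment at most $bs$ positions have been used. The remaining positions are excluded from none of the $s$ open nodes, contrary to \eqref{eq:free}. So the process ends with fewer than $s$ open nodes and at most $bs$ used positions. Assign two further positions of $T$ to each open leaf. The nodes that have received positions partition $[n]$ into intervals, and Lemma~\ref{lem:block} shows that $T$ is not shattered.
\end{proof}

\subsection{Positive characteristic}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $h=2n/k$. Since $D_\F(n,k)\le n$, we may assume $\log h>28$. Let
\[
L_0=\left\lfloor\tfrac17\log(n/k)\right\rfloor\ge\tfrac1{14}\log h,
\]
and let $q$ be the least power of $p$ with $q\ge n^{1/L_0}$. Then $q\le p\,n^{14/\log h}$, so it suffices to show that $D_\F(n,k)\le100q^2\log n$. We may assume $q\le n$.

Take $b=q$ and $L=\lceil\log n/\log q\rceil\le L_0$, so that $n\le q^L\le n^2$. Let $\K$ be an extension of $\F$ containing $\F_q$, and put
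\[
X=Y=\F_q^{32L},\qquad W(x,y)=1+x\cdot y .
\]
The rank of $W$ is at most $32L+1$. Property (a) holds because the vectors orthogonal to $y_1,\dots,y_L$ have density at least $q^{-L}$.

For (b), let $\chi$ be a non-trivial additive character of $\F_q$. For $a\ne0$ the matrix $(\chi(aW(x,y)))_{x,y}$ has orthogonal rows, so its operator norm is $q^{16L}$. Its average over $X'\times Y'$ therefore has absolute value at most
\[
\frac{q^{16L}}{\sqrt{|X'||Y'|}}\le q^{-16L}n^{14}\le n^{-2}\le\frac1{2q}.
\]
The indicator of $W=0$ equals $q^{-1}\sum_{a\in\F_q}\chi(aW)$, so (b) holds with $\delta=1/(2q)$.

Proposition~\ref{prop:tree} now gives a matrix $M$ with
\[
\operatorname{rank}M\le\binom{33L}{L}\le(33e)^L\le2^{7L}\le n/k
\]
and $\VC(\A(M))<2q\lceil60q\ln n\rceil\le100q^2\log n$. Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\section{Characteristic zero}\label{sec:zero}

\subsection{The construction}

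We apply Proposition~\ref{prop:tree} to an integer matrix. We use the hypercontractive inequality \cite[Chapter 9]{OD}: for $u:\{\pm1\}^\rho\to\R$ and $0<r\le1$,
\begin{equation}\label{eq:hyper}
\sum_{S\subseteq[\rho]}r^{|S|}\hat u(S)^2\le\|u\|_{1+r}^2,
\end{equation}
where the norm is taken with respect to the uniform probability measure.

\begin{lemma}\label{lem:real}
Let $t$ be sufficiently large and let $\rho\ge(100t)^2$ be odd. Let $\lambda_0$ be the fraction of pairs $x,y\in\{\pm1\}^\rho$ with $|x\cdot y|=1$. If $X',Y'\subseteq\{\pm1\}^\rho$ have density at least $e^{-t}$, then $|x\cdot y|=1$ on at least a $(\lambda_0/2)$-fraction of $X'\times Y'$.
\end{lemma}

\begin{proof}
Since $x\cdot y$ is odd, the indicator of $|x\cdot y|=1$ equals
\[
\frac2\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm i\theta\,x\cdot y}\cos\theta\,d\theta=\sum_S\lambda_{|S|}x^Sy^S,
\qquad
\lambda_j=\frac2\pi\int_{-\pi/2}^{\pi/2}(\cos\theta)^{\rho+1-j}(\mathrm i\sin\theta)^j\,d\theta .
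\]
We have $\lambda_j=0$ for odd $j$, and $|\lambda_j|=|\lambda_{\rho+1-j}|$ for even $j$. For even $j$ with $2\le j\le(\rho+1)/2$, the recurrence for the beta integral and the AM--GM inequality give
\[
\frac{|\lambda_j|}{\lambda_0}=\frac{1\cdot3\cdots(j-1)}{\rho(\rho-2)\cdots(\rho-j+2)}\le(j/\rho)^{j/2}.
\]

Let $u$ and $u'$ be the indicators of $X'$ and $Y'$, scaled to have mean $1$. The fraction to be estimated is $\sum_S\lambda_{|S|}\hat u(S)\widehat{u'}(S)$. We have $\|u\|_{1+r}^2\le e^{2tr}$. Apply \eqref{eq:hyper} to $u$ and to $x_1\cdots x_\rho\,u$. It shows that the Fourier weight of $u$ on each of the levels $j$ and $\rho+1-j$ is at most $r^{-j}e^{2tr}$, and the same holds for $u'$.

Take $r=\min\{1,\sqrt j/t\}$. By Cauchy--Schwarz, the terms with $S\ne\emptyset$ contribute at most
\[
2\lambda_0\Bigg(\sum_{2\le j\le t^2}\Big(\frac{e^2t}{\sqrt\rho}\Big)^j+\sum_{j>t^2}\Big(\frac23\Big)^{j/2}e^{2t}\Bigg)\le\frac{\lambda_0}2
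\]
in absolute value. The term $S=\emptyset$ equals $\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(i)]
We may assume that $n$ is large. Put $L_0=\lfloor\log(n/k)/(5\log\log n)\rfloor$. If $L_0=0$, the stated bound exceeds $n$ once $C\ge6$. Otherwise take $b=\lceil n^{1/L_0}\rceil$, so that $L\le L_0\le\log n$.

Let $t=14\ln n$, let $\rho$ be the least odd integer with $\rho\ge(100t)^2$, and put
\[
X=Y=\{\pm1\}^\rho,\qquad W(x,y)=(x\cdot y)^2-1 .
\]
By Stirling's formula, $\rho^{-1/2}\le\lambda_0\le2\rho^{-1/2}$. Each column of $W$ vanishes on a $\lambda_0$-fraction of $X$, and $L\lambda_0\le1/2$, so property (a) of Proposition~\ref{prop:tree} holds. Lemma~\ref{lem:real} gives (b) with $\delta=\lambda_0/2=\Omega(1/\log n)$.

The rank of $W$ is at most $\rho^2+1\le(\log n)^5$. We obtain a matrix $M$ of rank at most $(\log n)^{5L}\le n/k$, with $\VC(\A(M))=O(n^{1/L_0}(\log n)^2)$. Since $L_0\ge\log(2n/k)/(20\log\log n)$, the result follows from Lemma~\ref{lem:rank}.
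\end{proof}

\subsection{A stronger lower bound}

We show that a real function of height $h$ behaves approximately as though it came from a matrix of rank $h$. For $x,y\in\C^h$, write $x\cdot y=x^{\mathsf T}y$, without conjugation. For $\pi\in S_N$, consider the multilinear form
\[
B_\pi(x_1,\dots,x_N,y_1,\dots,y_N):=\prod_{i=1}^Nx_i\cdot y_{\pi(i)} .
\]
We use the second fundamental theorem of invariant theory for $\mathrm{GL}_h$ (see \cite{DP}). It states that the linear relations among the $B_\pi$ are spanned by
\begin{equation}\label{eq:sft}
\sum_{\sigma\in S_U}\sgn(\sigma)B_{\pi\sigma}=0\qquad(\pi\in S_N,\ |U|=h+1).
\end{equation}

\begin{lemma}\label{lem:vectors}
Let $g:S_N\to\R$ be non-zero with $\hgt(g)\le h$. Let $E_i$ be the set of values that position $i$ does not reach in $\supp(g)$. Then there are unit vectors $x_1,\dots,x_N,y_1,\dots,y_N\in\C^h$ such that
\[
\sum_{i,v}|x_i\cdot y_v|^2\ge\frac{N^2}h,\qquad\sum_{v\in E_i}|x_i\cdot y_v|^2\le h^2\quad\text{for every }i.
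\]
\end{lemma}

\begin{proof}
Equip real multilinear forms with the standard inner product of their coefficients. By \eqref{eq:sft} and $\hgt(g)\le h$, the assignment $B_\pi\mapsto g(\pi)$ extends linearly. So there is a non-zero form $\Psi$ in the real span of the $B_\pi$ with $\langle\Psi,B_\pi\rangle=g(\pi)$ for all $\pi$.

Let $v\in E_i$, and let $e_1,\dots,e_h$ be the standard basis. We claim that
\begin{equation}\label{eq:contract}
\sum_{a=1}^h\Psi\big|_{x_i=y_v=e_a}=0 .
\end{equation}
This contraction sends each $B_\pi$ to a multiple of a form $B_{\pi'}$, where $\pi'$ is a bijection from $[N]\setminus\{i\}$ to $[N]\setminus\{v\}$. So the left side lies in the span of these forms. Its inner product with $B_{\pi'}$ is $g(\pi)$, where $\pi$ extends $\pi'$ by $\pi(i)=v$, and this is zero. That proves \eqref{eq:contract}.

Now let $z=(x_1,\dots,x_N,y_1,\dots,y_N)$ maximize $|\Psi|$ over tuples of complex unit vectors, and rescale $\Psi$ so that $\Psi(z)=1$. Let $\zeta$ be a tuple with $z_a^*\zeta_a=0$ for every $a$. For all $\tau\in\C$,
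\[
|\Psi(z+\tau\zeta)|\le\prod_a\big(1+|\tau|^2\|\zeta_a\|^2\big)^{1/2}.
\]
Let $\tau\to0$ with arbitrary argument. It follows that the coefficient of $\tau$ in $\Psi(z+\tau\zeta)$ vanishes, and that the coefficient $Q(\zeta)$ of $\tau^2$ satisfies
\begin{equation}\label{eq:second}
|Q(\zeta)|\le\frac12\sum_a\|\zeta_a\|^2 .
\end{equation}
In particular, if a single entry $z_a$ of $z$ is replaced by any vector $\xi$, then $\Psi$ takes the value $z_a^*\xi$.

The first inequality follows from the usual moment map computation. For every matrix $A$, the form $\Psi$ is invariant under the simultaneous substitutions $x_i\mapsto e^{\tau A}x_i$ and $y_v\mapsto e^{-\tau A^{\mathsf T}}y_v$. Differentiating at $\tau=0$ gives $\sum_ix_i^*Ax_i=\sum_vy_v^*A^{\mathsf T}y_v$. Hence
\[
H:=\sum_ix_ix_i^*=\sum_v\overline{y_v}\,y_v^{\mathsf T},
\qquad
\sum_{i,v}|x_i\cdot y_v|^2=\tr(H^2)\ge\frac{(\tr H)^2}h=\frac{N^2}h .
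\]

For the second inequality, fix $i$. Define an $h\times h$ matrix $R_v$ as follows: $\xi^{\mathsf T}R_v\eta$ is the value of $\Psi$ when $x_i$ is replaced by the orthogonal projection of $\xi$ on $x_i^\perp$, and $y_v$ by that of $\eta$ on $y_v^\perp$. Let $\zeta^\pm$ have the projection of $\pm\xi$ in the slot of $x_i$, the projection of $\eta_v$ in the slot of each $y_v$, and zero elsewhere. By \eqref{eq:second},
\[
\Big|\sum_v\xi^{\mathsf T}R_v\eta_v\Big|=\frac12\big|Q(\zeta^+)-Q(\zeta^-)\big|\le\frac12\Big(\|\xi\|^2+\sum_v\|\eta_v\|^2\Big).
\]
Thus the $h\times hN$ matrix $(R_1\ \cdots\ R_N)$ has operator norm at most $1$, and the Frobenius norms satisfy $\sum_v\|R_v\|_F^2\le h$.

For $v\in E_i$, evaluate \eqref{eq:contract} at the remaining entries of $z$, and split $e_a$ along $x_i$ and along $y_v$. The first-order terms vanish, which leaves $\overline{x_i\cdot y_v}+\tr R_v=0$. Hence $|x_i\cdot y_v|^2\le h\|R_v\|_F^2$, and we sum over $v\in E_i$.
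\end{proof}

\begin{lemma}\label{lem:rectangle}
For every integer $h\ge2$ there is $\beta=2^{-O(h\log h)}$ with the following property. If $g:S_N\to\R$ is non-zero and $\hgt(g)\le h$, then there are a set $U$ of positions and a set $V$ of values, both of size at least $\beta N$, such that every $i\in U$ reaches all but at most $9h^3$ values of $V$ in $\supp(g)$.
\end{lemma}

\begin{proof}
Take the vectors from Lemma~\ref{lem:vectors}. At least $N^2/(2h)$ pairs $(i,v)$ have $|x_i\cdot y_v|^2\ge1/(2h)$. Partition the unit sphere of $\C^h$ into $m=2^{O(h\log h)}$ parts of diameter at most $1/(8\sqrt h)$, and put $\beta=1/(2hm^2)$. Some pair of parts contains at least $\beta N^2$ of these pairs. Let $U$ index the $x_i$ in the first part, and $V$ the $y_v$ in the second. Then $|U|,|V|\ge\beta N$, and throughout $U\times V$,
\[
|x_i\cdot y_v|\ge\frac1{\sqrt{2h}}-\frac1{4\sqrt h}\ge\frac1{3\sqrt h}.
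\]
The second inequality of Lemma~\ref{lem:vectors} gives $|E_i\cap V|\le9h^3$ for $i\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(ii)]
Let $f\ne0$ have degree at most $n-k$, and put $s=\VC(f)+1$ and $h=\lfloor2n/k\rfloor$. After composing with a $\mathbb Q$-linear map as in Lemma~\ref{lem:rank}, we may assume that $f$ is rational-valued. Lemma~\ref{lem:peel}(b) gives a non-zero $g:S_N\to\R$ with $k/2\le N\le n$, $\hgt(g)\le h$ and $\VC(g)<s$. Let $\beta$ be as in Lemma~\ref{lem:rectangle}. The hypothesis on $k$ gives $N=n^{1-o(1)}$ and $\beta=n^{-o(1)}$. We may therefore assume $s\le\beta N/(40h^3)$.

Starting from $\supp(g)$, repeat the following round as long as at least $N/2$ positions are unfixed. The current restriction is the support of a function on the unfixed positions, and this function again has height at most $h$. Lemma~\ref{lem:rectangle} gives sets $U$ and $V$ of size at least $\beta N/2$. Choose $s$ disjoint intervals that each contain at least $\lfloor\beta N/(2s)\rfloor$ elements of $V$. In each of them, every $i\in U$ reaches at least
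\[
\frac{\beta N}{2s}-1-9h^3\ge\frac{\beta N}{4s}
\]
values. Apply Lemma~\ref{lem:clear} to these intervals.

After the round, every $i\in U$ misses one of the intervals completely. So the number of pairs $(i,v)$ such that $i$ reaches $v$ has dropped by at least $\beta^2N^2/(8s)$. Hence there are at most $8s/\beta^2$ rounds. Each fixes at most $s^2\ln N$ positions, and in the end more than $N/2$ positions are fixed. Therefore
\[
s^3>\frac{\beta^2N}{16\ln N}=n^{1-o(1)}.\qedhere
\]
\end{proof}

\section{Small degree and open problems}\label{sec:small}

The Chang--Fang argument has a direct counterpart on $S_n$, at the cost of two positions per unit of degree. It uses signed sums over disjoint transpositions, which also appear in \cite{DFLLV}.

\begin{proposition}\label{prop:linear}
For every field $\F$ and every non-zero $f:S_n\to\F$,
\[
\VC(f)+2\deg_\F(f)\ge n .
\]
\end{proposition}

\begin{proof}
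Choose a maximal collection of disjoint pairs $U_1,\dots,U_m$ of positions such that $g:=\Alt_{U_1}\cdots\Alt_{U_m}f$ is non-zero. These operators commute, and a coset indicator survives them only if it prescribes a position in each pair. So $m\le\deg_\F(f)$.

Let $T$ be the set of the other $n-2m$ positions. By maximality, $g$ is invariant under every transposition in $S_T$. If $g(\pi)\ne0$, then $g(\pi\sigma)\ne0$ for every $\sigma\in S_T$, and so some member of $\supp(f)$ agrees with $\pi\sigma$ on $T$. Thus $T$ is shattered.
\end{proof}

\begin{proposition}\label{prop:plane}
Let $\F$ have characteristic $p>0$, let $w>1$ be a power of $p$, and put $n=w(w^4+w^2+1)$. Then there is a non-zero $f:S_n\to\F$ with $\deg_\F(f)\le2n/3$ and $\VC(f)\le4n^{4/5}$.
\end{proposition}

\begin{proof}
Put $q=w^2$ and $m=q^2+q+1$. The non-incidence graph of the projective plane over $\F_q$ is regular, so it has a perfect matching. We can therefore list the points as $P_1,\dots,P_m$ and the lines as $\ell_1,\dots,\ell_m$ with $P_j\notin\ell_j$. Split $[n]$ into intervals $I_1<\dots<I_m$ of size $w$. For $i\in I_a$ and $v\in I_j$, let $M_{iv}=P_a\cdot\ell_j$ in fixed homogeneous coordinates, and call $P_a$ the point of $i$. The matrix $M$ has rank at most $3$ and no zero on the diagonal. As $3m\le4n^{4/5}$, by Lemma~\ref{lem:rank} it suffices to show that $\A(M)$ shatters no set $T$ of $3m$ positions.

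For each $j$ in turn, assign to $I_j$ an unused position of $T$ whose point lies on $\ell_j$, if there is one. At least $2m$ positions remain unused. They have at least $2m/w$ distinct points, and none of these lies on a line that received no position.

The incidence matrix of the plane has singular values $q+1$ and $\sqrt q$. By the expander mixing lemma, $a$ points and $b$ lines with no incidence satisfy $(q+1)ab/m\le\sqrt{qab}$, and hence $ab\le qm$. So at most $qw/2$ intervals received no position. Assign $w+1$ unused positions to each of them, which takes at most $qw^2\le m$ positions. By Lemma~\ref{lem:block}, $T$ is not shattered.
\end{proof}

In positive characteristic, the threshold for $\deg_\F(f)/n$ up to which the VC-dimension must be linear therefore lies between $1/2$ and $2/3$. We have not located it. Nor have we determined the order of $D_\F(n,k)$ for $k=n^{o(1)}$, or in characteristic zero.

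\begin{problem}
Is $D_\R(n,\lceil\eta n\rceil)=\Omega_\eta(n)$ for every fixed $0<\eta\le1/2$? Can the examples of Theorem~\ref{thm:zero}(i) be chosen to take only the values $0$ and $1$?
\end{problem}

\end{document}
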